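# Round trips and strong excessiveness in Markov decision processes

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let a system move on a countable set $S$. If action $a$ is taken in state $i$, a reward $r(i,a)$ is paid. The system then goes to $j$ with probability $p^a(i,j)$, or stops with the remaining probability. Successive approximations compute

$$v_{n+1}(i)=\sup_a\Big\{r(i,a)+\sum_j p^a(i,j)v_n(j)\Big\}.$$

For unbounded rewards, the convergence theory of WESSELS [8] and VAN NUNEN & WESSELS [5] rests on *strong excessiveness*: for some positive function $\mu$ and some $\rho<1$,

$$\sum_jp^a(i,j)\mu(j)\le\rho\mu(i)\qquad\text{for all } i,a.$$

Let $\rho_0$ be the infimum of the possible $\rho$, and call $H=(1-\rho_0)^{-1}$ the *horizon*. It measures the best geometric rate which that theory can guarantee.

Lemma 5.5 of [5], due to VAN HEE & WESSELS [2], characterizes strong excessiveness by a drift. Split $S$ into blocks $S_k$, $k$ integer. Let $\Gamma(\ell,k)$ be the maximal expected number of visits to $S_k$ from a start in $S_\ell$. The process is strongly excessive if and only if, for some partition and some $\alpha>1$, $\beta\ge1$,

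$$\Gamma(\ell,k)\le\beta\min\{1,\alpha^{\ell-k}\}.\tag{1.1}$$

Directly afterwards, [5] discusses the diagonal similarity transformation of PORTEUS [6]. This transformation preserves $H$. If it is constant on blocks, it also preserves the *round trip products* $\Gamma(\ell,k)\Gamma(k,\ell)$, although it changes the factors. One may therefore hope to replace (1.1) by its invariant consequence

$$\Gamma(\ell,k)\Gamma(k,\ell)\le\beta^2\alpha^{-|k-\ell|}.\tag{1.2}$$

We show that this improvement is false, and we determine by how much it fails. Replace $\alpha^{-d}$ in (1.2) by $e^{-c(d)}$, with $c$ nondecreasing and $c(0)=0$, and let $\beta\ge2$.

(i) With block labels in $\{1,\dots,N\}$, the largest possible horizon equals
$$\beta\sum_{d=0}^{N-1}\frac1{1+c(d)}$$
up to universal constant factors. For fixed $\alpha$ and $\beta$, condition (1.2) thus allows a horizon of exact order $\log N$, whereas (1.1) keeps it bounded.

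(ii) The round trip bound forces all communicating processes to be strongly excessive if and only if $\sum_d(1+c(d))^{-1}<\infty$. Even decay like $e^{-d\log d}$ is insufficient, while $e^{-d\log^2d}$ suffices.

(iii) For communicating processes whose blocks are single states, the exact condition is instead $\sup_d d/(1+c(d))<\infty$. In that case (1.2) does suffice.

(iv) No family of such round trip bounds characterizes strong excessiveness.

The closest earlier results are those of [2] and [5]. Under (1.2) with $N$ blocks, their lifetime criterion ([5], Lemma 5.3) gives $H\le N\beta$. Products $a_{ij}a_{ji}$ are known to bound the spectral radius of a nonnegative matrix from below (SCHWENK [7]). Here they give an upper bound, which depends on $\Gamma$ being an occupation matrix. We know of no earlier treatment of (1.2).

Section 2 fixes the notation. Section 3 proves the upper bounds and section 4 constructs the matching examples. Section 5 examines the assumptions. The numerical constants have not been optimized.

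## 2. THE MODEL AND THE ASSUMPTIONS

The action set is arbitrary and nonempty, $p^a(i,j)\ge0$, and $\sum_jp^a(i,j)\le1$. A *policy* $f$ assigns an action to every state and has transition matrix $P(f)$. A *strategy* $\pi$ is a sequence of policies. Together with a starting state $i$, it determines the law $\mathbb P_i^\pi$ of the states $X_0,X_1,\dots$. After stopping, the process stays outside $S$, where all functions on $S$ are taken to be zero. A process with only one action is called a *chain*.

We use backward induction in the following standard form. For functions $r,w\ge0$ on $S$,

$$v_n:=\sup_\pi\mathbb E^\pi\Big[\sum_{t<n}r(X_t)+w(X_n)\Big]\quad\text{satisfies}\quad v_{n+1}=r+\sup_fP(f)v_n.\tag{2.1}$$

The unbounded case follows from the bounded one by monotone convergence.

**DEFINITION 2.1.**

(i) $\rho_0$ is the infimum of the $\rho>0$ for which some $\mu:S\to(0,\infty)$ satisfies $P(f)\mu\le\rho\mu$ for all $f$. The *horizon* is $H:=(1-\rho_0)^{-1}\in[1,\infty]$. The process is *strongly excessive* if $H<\infty$.

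(ii) The process is *communicating* if for all $i,j\in S$ there are $\pi$ and $n$ with $\mathbb P_i^\pi(X_n=j)>0$.

(iii) A *partition* divides $S$ into nonempty blocks $S_k$ with distinct integer labels. It has *width at most* $N\le\infty$ if any two labels differ by less than $N$. We put
$$\Gamma(\ell,k):=\sup_{i\in S_\ell}\sup_\pi\sum_{n=0}^\infty\mathbb P_i^\pi(X_n\in S_k).$$

Conditioning on the first visit to $S_k$ shows that $\Gamma(\ell,k)\le\Gamma(k,k)$.

**DEFINITION 2.2.** A *profile* is a nondecreasing function $c:\{0,1,\dots\}\to[0,\infty)$ with $c(0)=0$. Given $c$ and $\beta\ge1$, the *drift condition* and the *round trip condition* require, for all labels $k,\ell$,

$$\Gamma(\ell,k)\le\beta e^{-c((k-\ell)^+)},\tag{D}$$

$$\Gamma(\ell,k)\Gamma(k,\ell)\le\beta^2e^{-c(|k-\ell|)},\tag{R}$$

respectively. For $1\le N\le\infty$ put

$$K_N:=\sum_{0\le d<N}\frac1{1+c(d)},\qquad L_N:=\sup_{0\le d<N}\frac{1+d}{1+c(d)}.$$

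Condition (D) implies (R). For $c(d)=d\log\alpha$ the two conditions are (1.1) and (1.2).

Our main upper bound needs no ordering of the blocks. It holds under the following assumption.

**ASSUMPTION 2.1.** There are real numbers $\beta_k\ge1$ and $c_{\ell k}=c_{k\ell}\ge0$, with $c_{kk}=0$, such that

$$\Gamma(\ell,k)\Gamma(k,\ell)\le\beta_\ell\beta_ke^{-c_{\ell k}}\quad\text{for all }k,\ell,\qquad \kappa:=\sup_\ell\sum_k\frac{\beta_k}{1+c_{\ell k}}<\infty .$$

In particular $\Gamma(k,k)\le\beta_k\le\kappa$. If (R) holds with width at most $N$ and $K_N<\infty$, then Assumption 2.1 holds with $\kappa\le2\beta K_N$.

## 3. SOME UPPER BOUNDS

For comparison we first treat (D). The proof is that of [5], Lemma 5.5, with the constants recorded.

**LEMMA 3.1.** *If (D) holds with width at most $N\le\infty$, then $H\le9\beta L_N$.*

**PROOF.** Suppose $L:=L_N<\infty$. Then $L\ge1$, and $c(d)\ge d/L-1$ for $d<N$. Let $r:=e^{k/(2L)}$ on $S_k$ and $\mu:=\sup_\pi\mathbb E^\pi\sum_t r(X_t)$. By (D),

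$$\mu\le\beta r\Big(1+(1+e)\sum_{d\ge1}e^{-d/(2L)}\Big)\le9\beta Lr.$$

By (2.1), $P(f)\mu\le\mu-r\le(1-(9\beta L)^{-1})\mu$. □

Without a direction of drift there is no evident substitute for the function $r$. Instead we condition the process on a long survival, and use the logarithm of the conditional probability as a clock. A block which is revisited quickly on this clock can enclose only few other blocks between its visits.

**LEMMA 3.2.** *Let Assumption 2.1 hold, and fix $\mathbb P=\mathbb P_i^\pi$. Let $E\subset\{X_n\in S\}$ be an event determined by $X_0,\dots,X_n$, with $p:=\mathbb P(E)>0$. Let $W_n$ be the sum of $\beta_k$ over the distinct blocks visited up to time $n$. Then*

$$n+1\le160\,\mathbb E[W_n\mid E]+4800\,\kappa\,\big(2+\log(1/p)\big).\tag{3.1}$$

**PROOF.** *Step 1: the clock.* Let $k_t$ be the label of the block containing $X_t$. Adjoin independent uniform variables $\xi_t$ on $[0,1]$, independent of the process. Call time $t$ *marked* if $X_t\in S$ and $\xi_t\le1/\beta_{k_t}$. Let $\mathcal F_t$ be generated by $X_s,\xi_s$, $s\le t$. All times below lie in $\{0,\dots,n\}$. Put

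$$\mathbb Q:=\mathbb P(\cdot\mid E),\qquad u_t:=\log\mathbb P(E\mid\mathcal F_t),\qquad m_s:=\min_{t\ge s}u_t,\qquad y_s:=\lfloor m_s\rfloor .$$

Under $\mathbb Q$ these variables are finite, $u_0=\log p$, and $y_0\le y_1\le\dots\le y_n=0$.

Given $\mathcal F_s$, the density of $\mathbb Q$ with respect to $\mathbb P$ on $\mathcal F_t$, $t\ge s$, is $e^{u_t-u_s}$. So for $C\in\mathcal F_t$ and $\mathcal F_s$-measurable $x$ we have, $\mathbb Q$-almost surely,

$$\mathbb Q(C,\ u_t-u_s\le x\mid\mathcal F_s)\le e^x\,\mathbb P(C\mid\mathcal F_s).\tag{3.2}$$

For $x>0$, apply this to the event that $t$ is the first time after $s$ with $u_t<u_s-x$, and sum over $t$. This gives

$$\mathbb Q(m_s<u_s-x\mid\mathcal F_s)\le e^{-x}.\tag{3.3}$$

Taking $s=0$ and integrating over $x$, we obtain

$$\mathbb E_{\mathbb Q}[-y_0]\le2+\log(1/p).\tag{3.4}$$

*Step 2: regular times.* Let $s$ be marked, and write $\ell=k_s$. Let $\nu_s$ be the number of marked $t>s$ with $k_t=\ell$ and $u_t-u_s\le2$. Let $B_s$ be the set of labels $k\ne\ell$ for which there are marked times $t'>t>s$ with

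$$k_t=k,\qquad k_{t'}=\ell,\qquad u_{t'}-u_s\le c_{\ell k}/2.$$

By (3.2) and the Markov property,

$$\mathbb E_{\mathbb Q}[\nu_s\mid\mathcal F_s]\le e^2\,\Gamma(\ell,\ell)/\beta_\ell\le e^2.$$

Summing (3.2) over the pairs $t<t'$ gives in the same way

$$\mathbb Q(k\in B_s\mid\mathcal F_s)\le e^{c_{\ell k}/2}\,\frac{\Gamma(\ell,k)\Gamma(k,\ell)}{\beta_k\beta_\ell}\le e^{-c_{\ell k}/2}\le\frac{5/4}{1+c_{\ell k}}.$$

Call the marked time $s$ *regular* if

$$m_s\ge u_s-1,\qquad\nu_s<40,\qquad\sum_{k\in B_s}\beta_k\le8\kappa.$$

By (3.3) and Markov's inequality, the conditional probability given $\mathcal F_s$ that one of these fails is at most $e^{-1}+e^2/40+5/32<3/4$.

Under $\mathbb Q$ the $\xi_t$ are still uniform and independent of the process. Hence $\mathbb E_{\mathbb Q}[\beta_{k_s};\,s\text{ marked}]=1$ for every $s$, and

$$\mathbb E_{\mathbb Q}\sum_{s\text{ regular}}\beta_{k_s}\ge\frac{n+1}4.\tag{3.5}$$

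*Step 3: counting along a path.* For regular times $s<t$ we have

$$u_t-u_s\le m_t+1-m_s<y_t-y_s+2.\tag{3.6}$$

So at most 40 regular times share a given pair $(k_s,y_s)$: if $s$ is the first of them, all the others are counted by $\nu_s$. With $Y_k:=\{y_s: s\text{ regular},\ k_s=k\}$, it follows that

$$\sum_{s\text{ regular}}\beta_{k_s}\le40\sum_k\beta_k|Y_k|.\tag{3.7}$$

Fix an integer $y$ with $y_0\le y<0$. Call $k$ *open* if $Y_k$ has an element $\le y$ and an element $>y$. For open $k$, let $s_k$ be the last regular visit to $S_k$ with $y_{s_k}\le y$, and $t_k$ the first with $y_{t_k}>y$. Put

$$g_k:=y_{t_k}-y_{s_k}\ge1,\qquad\sigma(y):=\sum_{k\text{ open}}\beta_k/g_k.$$

A gap of length $g$ between consecutive elements of $Y_k$ contributes $\beta_k/g$ for exactly $g$ values of $y$. Therefore

$$\sum_k\beta_k|Y_k|\le W_n+\sum_{y_0\le y<0}\sigma(y).\tag{3.8}$$

We claim that $\sigma(y)\le30\kappa$. Let $\ell$ and $k$ be open, with $s_\ell<s_k$. Since $y_s$ is nondecreasing in $s$, we have $s_\ell<s_k<t_\ell$. If $k\notin B_{s_\ell}$, then (3.6) gives $c_{\ell k}/2<g_\ell+2$, so

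$$1/g_\ell\le7/(1+c_{\ell k}).$$

Now expand $\sigma(y)^2$. For the pairs with $s_\ell<s_k$ and $k\in B_{s_\ell}$, use $1/g_k\le1$. For the other pairs, and on the diagonal, use the last display. We get

$$\sigma(y)^2\le2\sum_{\ell\text{ open}}\frac{\beta_\ell}{g_\ell}\sum_{k\in B_{s_\ell}}\beta_k+14\sum_{k\text{ open}}\frac{\beta_k}{g_k}\sum_\ell\frac{\beta_\ell}{1+c_{k\ell}}\le30\kappa\,\sigma(y).$$

This proves the claim. Together with (3.4), (3.5), (3.7) and (3.8), it yields (3.1). □

**THEOREM 3.1.** *Let Assumption 2.1 hold. If there are finitely many blocks, or if the process is communicating, then $H\le5000\,\kappa$.*

**PROOF.** Put $\gamma:=e^{-1/(4960\kappa)}$.

With finitely many blocks, $W_n$ is bounded. Then (3.1) shows that $w_n:=\sup_\pi\mathbb P^\pi(X_n\in S)$ is $O(\gamma^n)$.

In the communicating case, fix $j\in S_\ell$ and put $w_n(i):=\sup_\pi\mathbb P_i^\pi(X_n=j)$. Apply Lemma 3.2 with starting state $j$ and $E=\{X_n=j\}$. The probability that $E$ occurs and that $S_k$ is visited by time $n$ is at most

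$$\Gamma(\ell,k)\Gamma(k,\ell)\le\kappa^2e^{-c_{\ell k}}.$$

Let $x:=\log(\kappa^2/p)\ge0$. Since $(1+t)e^{-t}$ decreases for $t\ge0$,

$$\mathbb E[W_n\mid E]\le\sum_k\beta_k\min\{1,e^{x-c_{\ell k}}\}\le\sum_k\beta_k\frac{1+x}{1+c_{\ell k}}\le\kappa(1+x).$$

So (3.1) gives $n\le4960\kappa\log(1/p)+C$, where $C$ depends only on $\kappa$. Hence $w_n(j)=O(\gamma^n)$. If $i$ can be reached from $j$ in $m$ steps with probability $\delta>0$, then $\delta w_n(i)\le w_{n+m}(j)$. Thus $w_n(i)=O(\gamma^n)$ for every $i$.

In both cases, for $\rho>\gamma$ the function $\mu:=\sum_n\rho^{-n}w_n$ is finite and positive. By (2.1), $P(f)w_n\le w_{n+1}$, so $P(f)\mu\le\rho\mu$. Therefore $H\le(1-\gamma)^{-1}\le1+4960\kappa$. □

**REMARK 3.1.** Take a finite irreducible chain with $G=\sum_nP^n$ finite, and use single states as blocks. Then $H$ is the spectral radius of $G$, and the theorem reads

$$H\le5000\,\max_i\sum_j\frac{G(j,j)}{1+\log\dfrac{G(i,i)G(j,j)}{G(i,j)G(j,i)}}.$$

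The constant does not depend on the number of states, and both sides are invariant under positive diagonal similarity. The logarithm is the symmetrized form of the Green metric of BLACHÈRE & BROFFERIO [1].

## 4. SLOW SUCCESSIVE APPROXIMATIONS

The examples prescribe at which readings of a clock each block is visited.

**DEFINITION 4.1.** A *timetable* is a list $Z_1,\dots,Z_m$ of nonempty subsets of $\mathbb Z$ with a common period $T$. Its *density* is

$$\theta:=T^{-1}\sum_k|Z_k\cap[0,T)|.$$

With pairs ordered lexicographically, put

$$\Delta(\ell,k):=\min\{t-s:\ s\in Z_\ell,\ t\in Z_k,\ (s,\ell)\le(t,k)\}.$$

**LEMMA 4.1.** *For every timetable and every $\beta\ge2$ there is a finite irreducible chain with blocks $S_1,\dots,S_m$ such that*

$$\Gamma(\ell,k)<\beta e^{-\Delta(\ell,k)},\qquad H\ge\beta\theta/4.$$

*The chain is a single cycle, and one of its row sums is at most $e^{-1}$.*

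**PROOF.** Let $b:=\lfloor\beta/2\rfloor\ge\beta/4$. Order the triples $(t,k,q)$, with $t\in Z_k$ and $1\le q\le b$, lexicographically. From each triple move to its successor with probability $e^{-x}$, where $x$ is the increase in the first coordinate. Otherwise stop. Identify first coordinates modulo $T$, and let $S_k$ consist of the states with second coordinate $k$.

Before the identification, a later triple $(t,k,q')$ is reached from $(s,\ell,q)$ with probability $e^{-(t-s)}$. Hence

$$\Gamma(\ell,k)\le b\sum_{x\ge\Delta(\ell,k)}e^{-x}<\beta e^{-\Delta(\ell,k)}.$$

The cycle has $b\theta T$ states and is completed with probability $e^{-T}$. In particular, some step has $x\ge1$. Moreover $P\mu\le\rho\mu$ implies $e^{-T}\le\rho^{b\theta T}$. So $\rho_0\ge e^{-1/(b\theta)}$ and $H\ge b\theta$. □

We now want many time scales to contribute to the density at once. The obstacle is that a frequently visited block must not make a quick round trip through a large group of other blocks. We avoid it by splitting every old block in two whenever a new group is added. One half is used before the visit to the group and the other half after it.

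**LEMMA 4.2.** *Let $T_1<\dots<T_J$ be powers of two and $N_1<\dots<N_J$ powers of three, with $T_j\ge c(2N_j)$. There is a timetable with $N_J$ sets such that*

$$\Delta(\ell,k)+\Delta(k,\ell)\ge c(|k-\ell|)\quad\text{for all }k,\ell,\tag{4.1}$$

*and $\theta\ge\frac16\sum_jN_j/T_j$.*

**PROOF.** Stage 0 is the empty list, with $N_0=0$. Let $\Lambda_j:=2T_j\mathbb Z+\{0,\dots,T_j-1\}$. Stage $j$ consists of three groups, listed in this order:

1. $N_j-2N_{j-1}$ copies of $2T_j\mathbb Z$;
2. the sets $Z\cap\Lambda_j$, with $Z$ running in order through stage $j-1$;
3. the sets $Z\setminus\Lambda_j$, in the same order.

The sets of stage $j-1$ have period $2T_{j-1}$, which divides $T_j$. So stage $j$ consists of $N_j$ nonempty sets with period $2T_j$. Splitting a set preserves density, and the first group adds

$$\frac{N_j-2N_{j-1}}{2T_j}\ge\frac{N_j}{6T_j}.$$

This proves the bound on $\theta$.

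For a set $Z$ put

$$a^+(Z):=\min\{t:t\in Z,\ t\ge0\},\qquad a^-(Z):=\min\{-t:t\in Z,\ t<0\}.$$

Every set of stage $j$ misses either $[-T_j,0)$ or $[0,T_j)$. Hence it satisfies

$$a^+(Z)+a^-(Z)\ge T_j.\tag{4.2}$$

We prove (4.1) by induction on $j$. Let $\ell<k$.

If $\ell$ is in the first group, then $\Delta(\ell,k)=a^+(Z_k)$ and $\Delta(k,\ell)=a^-(Z_k)$. By (4.2) their sum is at least $T_j\ge c(k-\ell)$.

If both labels are in the second group, or both in the third, their order and difference are as in stage $j-1$. Their sets have only become smaller, so (4.1) is inherited.

Finally, let $Z_\ell=Z\cap\Lambda_j$ and $Z_k=Z'\setminus\Lambda_j$. If $s\in Z_\ell$, $t\in Z_k$ and $s\le t$, then $(s,t]$ contains a multiple of $T_j$. Since $Z$ and $Z'$ have period $T_j$, this gives

$$\Delta(\ell,k)\ge a^-(Z)+a^+(Z').$$

Likewise $\Delta(k,\ell)\ge a^-(Z')+a^+(Z)$. By (4.2) for stage $j-1$, the sum is at least $2T_{j-1}\ge c(2N_{j-1})\ge c(k-\ell)$. □

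**THEOREM 4.1.** *Let $\beta\ge2$, let $c$ be a profile, and let $N<\infty$. Let $H_R$ and $H_D$ be the suprema of the horizon over all processes satisfying (R) and (D), respectively, with width at most $N$. Then*

$$\frac{\beta K_N}{290}\le H_R\le10^4\,\beta K_N,\qquad\frac{\beta L_N}4\le H_D\le9\,\beta L_N.$$

*The lower bounds hold already for finite irreducible chains.*

**PROOF.** The upper bounds follow from Theorem 3.1 and Lemma 3.1.

For the lower bound on $H_D$, let $d<N$ and $T:=\lfloor1+c(d)\rfloor$. Take the timetable of $d+1$ copies of $T\mathbb Z$. Its density is at least $(1+d)/(1+c(d))$, and $\Delta(\ell,k)=T\ge c(d)$ for $\ell>k$. Apply Lemma 4.1, reverse the labels, and maximize over $d$.

For the lower bound on $H_R$, consider the integers $m\ge0$ with $2\cdot3^m<N$. Let $T(m)$ be the least power of two which is at least $1+c(2\cdot3^m)$. Grouping the terms of $K_N$ with $2\cdot3^m\le d<2\cdot3^{m+1}$ gives

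$$K_N\le2+8\sum_m3^m/T(m).$$

For each value taken by $T(m)$, keep only the largest $m$ with that value. This retains at least two thirds of the sum. The retained pairs $(3^m,T(m))$ satisfy the hypotheses of Lemma 4.2. We obtain a timetable with at most $N$ sets which satisfies (4.1) and

$$K_N\le2+72\,\theta.\tag{4.3}$$

For $N\le2$ no timetable is needed, and we read $\theta=0$.

By Lemma 4.1, $H_R\ge\beta\theta/4$. A single state with return probability $1-1/\beta$ shows that $H_R\ge\beta$. Now (4.3) gives $\beta K_N\le290H_R$. □

For a finite chain, $\rho_0$ is the spectral radius of $P$. So the lower bounds concern the actual rate of successive approximations, whatever norm is used.

**THEOREM 4.2.** *Let $\beta\ge2$ and let $c$ be a profile.*

(i) *All communicating processes satisfying (R) are strongly excessive if and only if $K_\infty<\infty$.*

(ii) *All processes satisfying (D) are strongly excessive if and only if $L_\infty<\infty$.*

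*When either test fails, there is a counterexample which is an irreducible chain with finite blocks. With reward 1 in one state and 0 elsewhere, its total reward $v^*$ is at most $\beta$. Yet the successive approximations from $v_0=0$ satisfy*

$$\lim_{n\to\infty}\big(v^*(i)-v_n(i)\big)^{1/n}=1\qquad\text{for all } i\in S.$$

**PROOF.** Sufficiency follows from Theorem 3.1 and Lemma 3.1.

If the test fails, the preceding proof supplies cycles $C_1,C_2,\dots$ with densities $\theta_m\to\infty$. Each satisfies the condition in question with strict inequalities. Translate their labels to disjoint intervals, and choose $o_m\in C_m$ with row sum at most $e^{-1}$.

We link $o_m$ and $o_{m+1}$ in both directions, with probabilities $\varepsilon_m\in(0,1/4)$ chosen inductively. All row sums then stay at most 1. Suppose the chain on $C_1\cup\dots\cup C_m$ has spectral radius below 1 and satisfies all the inequalities strictly. Both properties persist when $C_{m+1}$ is added without links, since the new cross terms of $\Gamma$ vanish. There are finitely many states and inequalities. So by continuity of the spectral radius and of $(I-P)^{-1}$, both properties persist for some $\varepsilon_m>0$.

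The resulting infinite chain is irreducible. Its expected numbers of visits are the increasing limits of those of the finite chains, so it satisfies the condition. Any inequality $P\mu\le\rho\mu$ also holds for each original cycle, which forces $\rho\ge1$.

Put the reward at $o_1$. Then $v^*\le\beta$ and

$$v^*(i)-v_n(i)=\sum_{t\ge n}P^t(i,o_1).$$

Consider a path which goes from $i$ to $o_m$, circles $C_m$ just often enough to use $n$ steps, and then goes to $o_1$. It shows that the sum is at least $\delta_{i,m}\,e^{-n/(b\theta_m)}$, with $b=\lfloor\beta/2\rfloor$ and $\delta_{i,m}>0$ independent of $n$. Take $n$-th roots, let $n\to\infty$, and then let $m\to\infty$. □

**REMARK 4.1.** Take $c(d)=2d\log\alpha$ in part (i). For every pair of blocks, both $\Gamma(\ell,k)$ and $\Gamma(k,\ell)$ are at most $\beta$, and one of them is at most $\beta\alpha^{-|k-\ell|}$. So each pair satisfies (1.1) in one of its two orientations. Still the chain has no strongly excessive function.

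## 5. ANALYSIS OF THE ASSUMPTIONS

**REMARK 5.1.** Communication cannot be omitted from Theorem 4.2(i). Take the states $-1,0,1,\dots$ as blocks. Let state $n\ge1$ move to $n-1$, let state 0 stop, and let state $-1$ move to $n\ge1$ with probability $1/(n(n+1))$. No state is ever revisited, so (R) holds for every profile. But $P\mu\le\rho\mu$ with $\rho<1$ gives $\mu(n)\ge\rho^{-n}\mu(0)$, and hence $(P\mu)(-1)=\infty$.

The drift condition is necessary as well as sufficient. Round trip conditions cannot be both.

**THEOREM 5.1.** *There is a strongly excessive irreducible chain for which no partition satisfies Assumption 2.1. Consequently, there is no family of pairs $(\beta,c)$, with $\beta\ge2$, such that a communicating process is strongly excessive exactly when it satisfies (R) for some partition and some pair in the family.*

**PROOF.** On $\{0,1,\dots\}$ let $p(n,n-1)=1$ and $p(0,n)=4^{-n}$ for $n\ge1$. The function $\mu(n)=(3/2)^n$ satisfies $P\mu\le\frac23\mu$.

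Suppose Assumption 2.1 holds, with $0\in S_\ell$. From any state the chain visits all smaller states, so $|S_k|\le\beta_k$. If $n\in S_k$ and $n\ge1$, then $\Gamma(\ell,k)\Gamma(k,\ell)\ge4^{-n}$. Hence $c_{\ell k}\le2\log\kappa+n\log4$, and

$$\kappa\ge\sum_k\frac{|S_k|}{1+c_{\ell k}}\ge\sum_{n\ge1}\frac1{1+2\log\kappa+n\log4}=\infty,$$

a contradiction.

A family which covers this chain therefore contains a profile with $K_\infty=\infty$. By Theorem 4.2 it also covers an irreducible chain that is not strongly excessive. □

The chains obtained from Lemma 4.2 use blocks with many states. This cannot be avoided: for single states, round trips obey the same test as drift.

**THEOREM 5.2.** *Let $\beta\ge2$ and let $c$ be a profile. All communicating processes which satisfy (R) with single states as blocks are strongly excessive if and only if $L_\infty<\infty$.*

**PROOF.** If $L_\infty=\infty$, use the counterexample of Theorem 4.2(ii) with $\beta=2$. Its blocks are single states, and it satisfies (R) for every $\beta\ge2$.

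Now let $L_\infty<\infty$ and $\alpha:=e^{1/L_\infty}$. Identify states with their labels. Then

$$\Gamma(i,j)\Gamma(j,i)\le e\beta^2\alpha^{-|i-j|}.$$

*Step 1: one policy on a finite set.* Let $P$ be the restriction of some $P(f)$ to a finite set $B$. Let $\lambda<1$ be its spectral radius and $G=(I-P)^{-1}$, so that $G\le\Gamma$ entrywise. For $\delta>0$, the nonnegative matrix

$$\tilde P:=\delta\big((1+\delta)I-P\big)^{-1}$$

has spectral radius $\delta/(1+\delta-\lambda)$ and satisfies $\sum_{n\ge1}\tilde P^n=\delta G$.

Let $w_m(i)$ be the total $\tilde P$-weight of the simple cycles of length $m$ through $i$. Then $w_1(i)\le\delta\beta$. For $m\ge2$, each such cycle contains a state $j$ with $|j-i|\ge(m-1)/2$. Summing $\delta^2G(i,j)G(j,i)$ over these $j$ gives

$$w_m(i)\le\frac{2e\delta^2\beta^2\alpha^{-(m-1)/2}}{1-\alpha^{-1}}.$$

Put $z:=\alpha^{1/8}$. Choose $\delta$, depending only on $\alpha$ and $\beta$, so that $\sum_mz^{2m}w_m(i)\le1-1/z$ for all $i$.

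We claim that for $i\in B'\subset B$, the closed walks at $i$ within $B'$, including the empty walk, have total $z\tilde P$-weight at most $z$. We use induction on $|B'|$, in the manner of the cluster expansion criterion of KOTECKÝ & PREISS [4].

By loop erasure, every walk which returns to $i$ for the first time at its end arises from a simple cycle through $i$. One inserts a closed walk in $B'\setminus\{i\}$ at each of the other states of the cycle. So these walks have total weight at most

$$\sum_mz^mw_m(i)\,z^{m-1}\le1-1/z.$$

Summing over the number of returns proves the claim.

It follows that $\sum_n\operatorname{tr}(z\tilde P)^n<\infty$, so $z\tilde P$ has spectral radius at most 1. This means

$$\lambda\le\lambda_1:=1-\delta(z-1),$$

uniformly in $f$ and $B$.

*Step 2: a common weight.* Fix $\rho\in(\lambda_1,1)$. The closure of the set of restrictions of the $P(f)$ to $B$ is compact, and its rows can be chosen independently. All its members have spectral radius at most $\lambda_1$.

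Choose a member $P$ which maximizes the sum of the components of $\mu_B:=(\rho I-P)^{-1}\mathbf 1$. Every other member $P'$ satisfies $P'\mu_B\le P\mu_B$. Otherwise, replacing one row of $P$ would increase $\mu_B$, as in the improvement step of HOWARD [3]. Thus $P'\mu_B\le\rho\mu_B$ for all members $P'$.

Fix a state $j$, normalize by $\mu_B(j)=1$, and let $B$ increase to $S$. For each $i$ there are paths of positive probability from $i$ to $j$ and from $j$ to $i$. Once $B$ contains them, they bound $\mu_B(i)$ away from $0$ and $\infty$. So a subsequence converges pointwise to a positive finite function $\mu$. By Fatou's lemma, $P(f)\mu\le\rho\mu$ for all $f$. □

## REFERENCES

[1] BLACHÈRE, S. & S. BROFFERIO, *Internal diffusion limited aggregation on discrete groups having exponential growth*, Probab. Theory Related Fields 137 (2007), 323–343.

[2] HEE, K.M. VAN & J. WESSELS, *Markov decision processes and strongly excessive functions*, Stochastic Process. Appl. 8 (1978), 59–76.

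[3] HOWARD, R.A., *Dynamic programming and Markov processes*, M.I.T. Press, Cambridge (Mass.), 1960.

[4] KOTECKÝ, R. & D. PREISS, *Cluster expansion for abstract polymer models*, Comm. Math. Phys. 103 (1986), 491–498.

[5] NUNEN, J.A.E.E. VAN & J. WESSELS, *Markov decision processes with unbounded rewards*, in: Markov Decision Theory, Mathematical Centre Tracts 93, Amsterdam, 1977.

[6] PORTEUS, E.L., *Bounds and transformations for discounted finite Markov decision chains*, Operations Res. 23 (1975), 761–784.

[7] SCHWENK, A.J., *Tight bounds on the spectral radius of asymmetric nonnegative matrices*, Linear Algebra Appl. 75 (1986), 257–265.

[8] WESSELS, J., *Markov programming by successive approximations with respect to weighted supremum norms*, J. Math. Anal. Appl. 58 (1977), 326–335.
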